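# Training Weak Supervision Label Models without Traps

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision systems estimate the accuracies of their sources by running gradient descent on a nonconvex matrix completion objective, whose mask is set by the dependencies among the sources. An identifiability check shows that this objective has the right minimizer, but not that descent will find it. We determine when it does. Among identifiable masks, gradient flow recovers every rank-one ground truth with nonzero entries, from almost every initialization, if and only if the unobserved entries form disjoint diagonal blocks. For label models, these are the masks produced by the *singleton separator* condition of Ratner et al. For such masks we prove that the global minimizers remain the only second-order critical points up to an explicit noise level. This level is optimal up to an absolute constant for every ground truth, and no incoherence or knowledge of signs is needed. Finally, we show that the guarantee fails in every rank above one, even for independent sources and infinite data.

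## 1 Introduction

Weak supervision replaces hand labels with the outputs of noisy sources such as heuristics, knowledge bases and other models. To combine these outputs, one must estimate how accurate the sources are without seeing a true label. Ratner et al. [1] reduce this to completing a rank-one matrix from certain entries of an inverse covariance matrix. They give a check for identifiability, bound the error of an exact solution, and compute their estimate by gradient steps with a small ridge penalty.

The last step has no guarantee. The objective is nonconvex, and without the penalty its sublevel sets are unbounded. The usual assumptions for matrix completion do not apply: the mask is deterministic, the diagonal is never observed, and one group of sources may carry nearly all of the signal. The signs of the unknown vector are not given either, since its coordinates include indicators of joint outputs.

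We therefore ask for an optimization counterpart to the identifiability check: *which dependency structures guarantee that descent succeeds, whatever the source accuracies are?*

The answer turns on two conditions that [1] adopts for simplicity, singleton separator sets and rank one. Together they make descent work, and neither the shape of the mask nor the rank can be relaxed.

First, we classify all identifiable masks for symmetric rank-one completion. Descent always succeeds if the missing entries form diagonal blocks, and every other mask has a trap for some ground truth (Theorem 1). Next, we find the amount of noise that the good masks tolerate, up to an absolute constant, for each ground truth (Theorems 2 and 3). This gives a sample complexity bound for the estimate that is actually computed. Finally, we construct traps for identifiable label models with any number of classes above two (Theorem 4).

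## 2 Related Work

*Crowdsourcing:* The closest positive result is due to Ma et al. [2], who prove that projected gradient descent recovers a positive vector from any connected, non-bipartite mask. Their analysis takes place in the positive orthant, so the signs are known. We determine the masks for which this knowledge is unnecessary.

*Matrix Completion:* Guarantees for random masks and incoherent matrices appear in [4, 5]. Zhang et al. [6] give conditions on the mask and ground truth jointly, in terms of their distance from a non-identifiable instance. McRae [8] weakens the restricted isometry assumption, but retains a lower isometry bound that label model masks violate. Yalcin et al. [7] show that observing one block row gives a benign landscape. They also construct spurious minima for masks containing diagonal entries by perturbing an ambiguous instance, an idea we borrow. Our traps are a version of the spurious valleys of [10] and the minima at infinity of [9], where an example with three observed entries is given. We know of no earlier classification of masks.

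*Factor Analysis:* With independent binary sources, the objective is the minimum residual criterion of Harman and Jones [11]. Dagan et al. [3] prove global convergence of EM for the Gaussian one-factor model with positive loadings. They must exclude fixed points at which one variable absorbs the factor, and we meet an analogous obstacle at infinity. Our result allows unknown signs and dependent clusters, and has a matching lower bound.

## 3 Fitting Label Models by Local Search

Let $Y$ be the latent label and let $\Sigma_O$ be the covariance of $d$ indicator statistics of the source outputs. The singleton separator condition says that the sources fall into fully connected *clusters* that are independent given $Y$. For binary $Y$, it is shown in [1] that
$$(\Sigma_O^{-1})_{ij}=-u_iu_j\qquad\text{for }(i,j)\in\Omega. \tag{1}$$
Here $\Omega$ consists of the pairs of statistics from different clusters, and $u$ determines the source accuracies. For a general model with $r$ classes, $uu^T$ is replaced by $UU^T$ with $U\in\mathbb R^{d\times(r-1)}$.

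Equation (1) can also hold for other dependency structures, and it is tempting to use every valid equation.

**Example 1.** A developer has five binary sources with symmetric errors and uses one statistic for each. The errors of sources 1, 2, 3 form a Markov chain, and those of 4 and 5 are independent. Then (1) holds for all pairs of distinct sources except $\{1,2\}$ and $\{2,3\}$, and the model is identifiable. Suppose that, after rescaling, $u=(5,15,5,1,1)$. Appendix A.3 shows that such a model exists.

At $z=(-5,15,-5,1,1)$, the squared residuals over the observed pairs sum to $400$. Any point with $z_2=0$ costs at least $450$, and any point with $z_1=0$ at least $625$. Gradient flow started near $z$ therefore keeps $z_1<0<z_2$ forever. One of $z_1z_4$ and $z_2z_4$ is then nonpositive, so the loss stays at least $25$.

If she discards the valid equation for $\{1,3\}$, three clusters remain. By Theorem 1, the flow now converges to $\pm u$ from almost every start.

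## 4 The Landscape of the Label Model Objective

### 4.1 A Classification of Masks

**Problem Setup.** A *mask* is a symmetric set $\Omega\subseteq[d]^2$, viewed as a graph that may have loops. It is *identifiable* if it is connected and not bipartite. Let $X_\Omega$ be $X$ with the entries outside $\Omega$ set to zero, and let $\|X\|_\Omega=\|X_\Omega\|_F$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Given $M=(uu^T)_\Omega+E$, with symmetric noise $E=E_\Omega$, and a penalty $\rho\ge0$, the objective is
$$f_\rho(z)=\tfrac14\|zz^T-M\|_\Omega^2+\tfrac\rho2|z|^2 .$$
For a label model, $M=-(\hat\Sigma_O^{-1})_\Omega$, where $\hat\Sigma_O$ is the sample covariance.

We call $\Omega$ a *block mask* if its complement is $\bigcup_a V_a\times V_a$ for disjoint sets $V_1,\dots,V_q$. It is a *cluster mask* if these sets cover $[d]$, as in Section 3. A cluster mask is identifiable exactly when $q\ge3$.

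A *trap* of $f$ is a connected component of a set $\{f<c\}$ on which the infimum of $f$ exceeds its global infimum. A trap is open, and gradient flow cannot leave it. If $f_0$ has a trap, then $f_\rho$ has a non-global local minimum for all small $\rho>0$ (Appendix A.2).

**Our Approach.** Let $W$ be the 0/1 matrix of $\Omega$, let $\circ$ be the entrywise product, and set $L(z)=\operatorname{diag}(W(z\circ z))+\rho I-M$. Then
$$\nabla f_\rho(z)=L(z)z,\qquad v^T\nabla^2f_\rho(z)v=v^TL(z)v+2(z\circ v)^TW(z\circ v). \tag{2}$$
For a block mask, $W\preceq\mathbf 1\mathbf 1^T$, so the last term is nonpositive when $v\perp z$. Hence $L(z)\succeq0$ at every second-order critical point, meaning a point with zero gradient and positive semidefinite Hessian. Without noise, the Perron–Frobenius theorem then forces the signs of $z$ to be correct. The underlying fact is that $W$ has only one positive eigenvalue, which characterizes complete multipartite graphs among connected simple graphs [13].

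**Checking for Traps.** This property turns out to be necessary as well.

**Theorem 1.** *Let $\Omega$ be identifiable and $E=0$. The following are equivalent.*

1. *$\Omega$ is a block mask.*
2. *For every $u$ with nonzero entries, gradient flow on $f_0$ converges to $\pm u$ from almost every initialization.*
3. *For every $u$ with nonzero entries, $f_0$ has no trap.*

### 4.2 Theoretical Analysis: Tolerance to Noise

Let $\Omega$ be a cluster mask with $q\ge3$. Write $v_a$ for the part of a vector in cluster $a$ and $v_{-a}$ for the rest. Set $\alpha_a=|u_a|$, assume $\alpha_1\ge\dots\ge\alpha_q>0$, and define
$$A^2=\sum_{a\ge1}\alpha_a^2,\qquad B^2=\sum_{a\ge2}\alpha_a^2,\qquad C^2=\sum_{a\ge3}\alpha_a^2 .$$
The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**Theorem 2.** *There is an absolute constant $\eta>0$ such that the following hold whenever*
$$\varepsilon:=\|E\|+A\sqrt\rho\le\eta\,\alpha_qB .$$

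*(a) Every $z$ with $|\nabla f_\rho(z)|\le\rho^{3/2}$ and $\nabla^2f_\rho(z)\succeq-\rho I$ satisfies*
$$\|zz^T-uu^T\|_\Omega\lesssim\varepsilon,\qquad \min_\pm\frac{|z\pm u|}{|u|}\lesssim\frac{\varepsilon}{BC}.$$

*(b) The function $f_\rho$ has exactly two second-order critical points $\pm\hat z$, and they are its global minimizers.*

**Theorem 3.** *For every such $u$, there is an $E$ with $\|E\|<\alpha_qB$ for which $f_0$ has a trap.*

Theorem 2 yields a guarantee for the computed estimate.

**Corollary 1.** *Suppose (1) holds and $M$ is formed from $n$ unlabeled points. Let $\sigma=\lambda_{\min}(\Sigma_O)$ and $\tau=\sqrt{d\log(2d/\delta)/(\sigma n)}$. Assume $\tau\le c\min(1,\sigma\alpha_qB)$ for a small absolute constant $c$, and $0<A\sqrt\rho\le\tau/\sigma$. With probability at least $1-\delta$:*

- *Theorem 2 applies with $\varepsilon\lesssim\tau/\sigma$.*
- *Gradient flow converges to $\pm\hat z$ from almost every initialization.*
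- *From any $z_0$, gradient descent with negative curvature steps reaches a point as in Theorem 2(a). The number of steps is polynomial in $1/\rho$, $\|M\|_F$ and $|z_0|$.*

**Interpreting the Bound.** The critical noise level $\alpha_qB$ is the signal of the weakest cluster times the signal outside the strongest cluster. It involves neither the dimension nor the smallest entry of $u$, and individual entries may vanish. It is also independent of $\alpha_1$, so the ground truth can be arbitrarily coherent. At this noise level, a weak cluster can appear to agree with one strong cluster and disagree with another. Descent can then inflate the weak cluster while shrinking all the others.

### 4.3 Extensions: Uninformative Sources & Multiple Classes

*Uninformative Sources.* The role of the weakest cluster is not an artifact of adversarial noise. One useless source can create a trap however much data is collected.

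**Proposition 1.** *Let $Y$ be uniform on $\{\pm1\}$. Take $m\ge3$ sources with independent symmetric errors and accuracy $(1+\mu)/2$, where $0<\mu<1$, and add one independent fair coin. Then*
$$\liminf_{n\to\infty}\Pr[f_0\text{ has a trap}]\ \ge\ \Pr\Big[F_{1,m-1}<1+\frac{m\mu^2}{1-\mu^2}\Big],$$
*where $F_{1,m-1}$ has Fisher's distribution. The right side tends to one as $m\to\infty$.*

*Multiple Classes.* The general multi-task model of [1] leads to completion in rank $k=r-1$. Here cluster masks no longer suffice.

**Theorem 4.** *Let $k\ge2$. Let $\Omega$ be a cluster mask with either $q\ge2k+1$, or $q\ge3$ and all clusters of size at least $k$. There is a nonempty open set of $U\in\mathbb R^{d\times k}$ for which $UU^T$ is the unique rank-$k$ completion of $(UU^T)_\Omega$, yet $Z\mapsto\|ZZ^T-UU^T\|_\Omega^2$ has a trap in $\mathbb R^{d\times k}$. Such $U$ arise from label models with $k+1$ classes.*

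In particular, this covers any three or more conditionally independent sources that can each output every class.

## 5 Conclusion

The singleton separator condition produces exactly the masks without diagonal entries on which rank-one descent always works. On those masks, the landscape tolerates noise of order $\alpha_qB$ and no more. Merging dependent sources into full clusters thus has a computational benefit, provided three clusters remain.

Our negative results exhibit open sets of failing initializations. They do not estimate how often a particular initialization scheme fails. We have also not optimized $\eta$, and under noise we prove convergence of the flow only for $\rho>0$.

## Appendix A Problem Setup & Basic Tools

Section A.1 collects inequalities for masked matrices, A.2 the facts we use about descent, and A.3 the construction of label models with a prescribed ground truth. Appendix B proves the results in order.

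### A.1 Inequalities

**Lemma 1.** *For a block mask, if $z\ne0$ and $\nabla^2f_\rho(z)\succeq-\kappa I$ with $\kappa\ge0$, then $L(z)\succeq-(\kappa+2|\nabla f_\rho(z)|/|z|)I$.*

*Proof.* Write $v=w+sz/|z|$ with $w\perp z$. By (2) and $W\preceq\mathbf 1\mathbf 1^T$, we have $w^TLw\ge-\kappa|v|^2$. The remaining part of $v^TLv$ is $s(2w+sz/|z|)^T\nabla f_\rho(z)/|z|$, whose magnitude is at most $2|v|^2|\nabla f_\rho(z)|/|z|$. ∎

**Lemma 2.** *Let $\Omega$ be a cluster mask. If $b$ maximizes $|v_b|$ and $c$ is any cluster, then*
$$|v||v_{-b}|\le\|vv^T\|_\Omega\le\sqrt2\,|v||v_{-c}|.$$
*If $X$ has rank at most $s$, then $|\langle E,X\rangle|\le2\sqrt s\,\|E\|\,\|X\|_\Omega$.*

*Proof.* The first claim follows from $\|vv^T\|_\Omega^2=\sum_a|v_a|^2|v_{-a}|^2\le|v|^4-|v_c|^4$. The second is a standard decoupling argument. For a uniformly random set $S$ of clusters, $\langle E,X\rangle=4\,\mathbb E\langle E_{S,S^c},X_{S,S^c}\rangle$. The inner product on the right has magnitude at most $\sqrt s\|E\|\|X_{S,S^c}\|_F$, and $\mathbb E\|X_{S,S^c}\|_F^2=\frac14\|X\|_\Omega^2$. ∎

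### A.2 Gradient Flow & Traps

Bounded gradient trajectories of a real analytic function converge to critical points [14]. If a $C^1$ map has everywhere invertible Jacobian, only a null set of orbits converges to fixed points where the Jacobian has an eigenvalue of modulus above one [15]. Apply this to the time-one map of the flow. It follows that *if all trajectories of $f_\rho$ are bounded, almost all of them converge to second-order critical points.*

Now let $\mathcal T$ be a trap of $f_0$ at level $c$. For small $\rho>0$, some point of $\mathcal T$ has $f_\rho<c$, while $f_\rho\ge c$ on $\partial\mathcal T$. Since $f_\rho$ is coercive, it has a local minimum in $\mathcal T$. Its value there is at least $\inf_{\mathcal T}f_0$, which exceeds $\inf f_\rho$ for small $\rho$.

### A.3 Realizing a Ground Truth

Scaling the ground truth preserves traps, so it suffices to realize all small ground truths.

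Fix full-support marginals for $Y$ and for each cluster, with the clusters independent given $Y$. Let $\Gamma$ be the covariance between the observed statistics and the $r-1$ whitened indicators of $Y$. The indicators of a cluster, together with the constant, span all functions of its outputs. Hence every small $\Gamma$ is attained by a joint distribution.

We have $\Sigma_O=D+\Gamma\Gamma^T$, where the expected conditional covariance $D$ is block diagonal and smooth in $\Gamma$. The Woodbury identity gives
$$\Sigma_O^{-1}=D^{-1}-UU^T,\qquad U=D^{-1}\Gamma(I+\Gamma^TD^{-1}\Gamma)^{-1/2}.$$
The map $\Gamma\mapsto U$ has invertible derivative at zero, so it attains every small $U$.

For Example 1, let source $i$ output $Ya_i$, where $Y$ is uniform on $\{\pm1\}$ and independent of $a\in\{\pm1\}^5$. The same formulas hold with $D=\operatorname{Cov}(a)$ and $\Gamma=\mathbb Ea$. Conditional expectations given the binary variable $a_2$ are affine, so the Markov property gives $(D^{-1})_{13}=0$. Fixing the two chain correlations in $(0,1)$ and varying $\mathbb Ea$ near zero again attains every small $u$.

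## Appendix B Theoretical Results

### B.1 Proof of Theorem 1

Statement 2 implies statement 3 because a trap is open and the flow cannot leave it.

**Other masks have traps (3 ⇒ 1).** If $\Omega$ is not a block mask, its complement is not a transitive relation. So there are $i,j,k$ with $(i,j)\in\Omega$ and $(i,k),(j,k)\notin\Omega$. Here $i=j$ is allowed, and necessarily $k\notin\{i,j\}$. By connectivity, $k$ has a neighbor $l\notin\{i,j,k\}$.

For small $\delta>0$, set $u_i=u_j=1$ and $u_k=1/\delta$, with all other entries equal to $\delta$. Obtain $z^\circ$ from $u$ by negating the entries at $k$ and all its neighbors. An observed product that changes sign does not involve $k$ and involves one of its neighbors, so it has magnitude at most $\delta$. Thus $4f_0(z^\circ)\le4d^2\delta^2<1$.

On $\{4f_0<1\}$ we have $z_iz_j>0$ and $z_kz_l>0$, since both targets equal $1$. Hence $z_iz_k<0$ throughout the component of $z^\circ$. At any point of that component, some edge on a path from $i$ to $k$ has a nonpositive product, while its target is at least $\delta^2$. So $4f_0\ge\delta^4$ on the component, which is a trap.

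It remains to prove 1 ⇒ 2. By changing signs of coordinates, assume $u>0$.

**Second-order critical points.** Let $z$ be one. It is nonzero because $u^T\nabla^2f_0(0)u<0$. By Lemma 1, $L(z)\succeq0$, and $L(z)z=0$. The matrix $L(z)$ is irreducible with nonpositive off-diagonal entries, so by Perron–Frobenius its kernel is spanned by a positive vector. We may therefore assume $z>0$.

Uniqueness in the positive orthant is known [2], and we include a short argument. With $g_i=\log(z_i/u_i)$,
$$0=\langle\nabla f_0(z),g\circ z\rangle=\tfrac12\sum_{(i,j)\in\Omega}z_iz_j(z_iz_j-u_iu_j)\log\frac{z_iz_j}{u_iu_j}.$$
Every term is nonnegative, so $g_i+g_j=0$ on $\Omega$. Identifiability gives $g=0$, that is, $z=u$.

**Bounded trajectories.** In this step, constants may depend on $u$, $\Omega$ and $z(0)$. For a block $b$, write $z=(w,y)$ with $w=z_b$, and let $M'=M_{-b,-b}$. The flow is
$$\dot w=-|y|^2w+\langle u_{-b},y\rangle u_b,\qquad \dot y=-|w|^2y+\langle u_b,w\rangle u_{-b}+\big(M'-(yy^T)_\Omega\big)y .$$
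The part of $w$ orthogonal to $u_b$ never grows. So $|w|^2=\omega^2+O(1)$, where $\omega=\langle u_b,w\rangle/|u_b|$.

Consider a time interval that starts with $|z|=R$ and on which $|z|\ge R$, for a large $R>|z(0)|$. Observed products stay bounded because $f_0$ decreases. Hence the largest coordinate lies in some block $b$, and $|y|=O(1/|\omega|)$. By continuity, $b$ is the same throughout the interval. The vector $\xi=\omega y$ is bounded and satisfies
$$\dot\xi=-\omega^2\big(\xi-|u_b|u_{-b}\big)+O(1).$$
After one unit of time, therefore, $\xi=|u_b|u_{-b}+O(R^{-2})$. From then on,
$$\tfrac12\tfrac{d}{dt}\big(|w|^2-|y|^2\big)=\|yy^T\|_\Omega^2-y^TM'y=-\omega^{-2}\big(|u_b|^2\|M'\|_F^2+O(R^{-2})\big).$$
This is negative for large $R$, since $M'\ne0$ when $\Omega$ is not bipartite. During the first unit of time the derivative is $O(1)$. Thus $|z|^2\le R^2+O(1)$ at all times, and Section A.2 completes the proof. ∎

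### B.2 Proof of Theorem 2

We first show that $z$ correlates with $u$, so that it is close to a cluster-wise positive rescaling of $u$. A balance identity then shows that all scale factors are of order one, which excludes points far out towards infinity. Next we sharpen this to an error of order $\varepsilon$. Finally we obtain uniqueness from convexity in suitable coordinates.

Implied constants do not depend on $\eta$, which is chosen last. The hypothesis gives
$$\varepsilon\le\eta BC,\qquad \rho A^2\le\varepsilon^2,\qquad\rho\le\eta^2\alpha_q^2 .$$
Let $z$ be as in (a), and set
$$\gamma=\nabla f_\rho(z),\qquad e=Ez+\gamma,\qquad t_a=|z_{-a}|^2+\rho,\qquad p_a=\langle u_a,z_a\rangle,\qquad p=\langle u,z\rangle .$$
The gradient formula (2) reads
$$(t_aI+u_au_a^T)z_a=p\,u_a+e_a . \tag{3}$$

**Step 1: Size and correlation.** The matrix $(uu^T)_\Omega$ is $uu^T$ minus a positive semidefinite matrix, so it has only one positive eigenvalue $\lambda$. Its trace is zero, so $2\lambda^2\ge\|uu^T\|_\Omega^2\ge A^2B^2$. By (2), $-\rho I\preceq\nabla^2f_\rho(z)\preceq(3|z|^2+\rho)I-M$. Hence
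$$|z|^2\ge AB/5 .$$
It follows that $|\gamma|\le\rho|z|$ and $|e|\le2\varepsilon|z|$. Also $|\gamma|\le\varepsilon\sqrt{t_a}$ for every $a$. Lemma 1 gives $L(z)\succeq-3\rho I$.

Let $b$ maximize $|z_b|$, so that $t_b=\min_at_a$, and let $\beta=|u_{-b}|\ge B$. Testing $L(z)+3\rho I$ on the vector $(su_b,u_{-b})$ gives, for all $s\ge0$,
$$0\le4t_b\alpha_b^2s^2-2\alpha_b\beta(\alpha_b\beta-\varepsilon)s+(|z|^2+4\rho+\varepsilon)\beta^2 .$$
Since $\varepsilon\le\eta\alpha_b\beta$, the discriminant yields
$$\sqrt{t_b}\,|z|\gtrsim\alpha_b\beta\ge\varepsilon/\eta. \tag{4}$$
Pair (3) with $z_a$ and sum over $a$. Using $p^2-p_b^2\le2p(p-p_b)$ and Lemma 2,
$$t_b|z|^2\le p^2-\sum_ap_a^2+\langle z,e\rangle\le2|p|\beta\sqrt{t_b}+4\varepsilon|z|\sqrt{t_b}.$$
By (4), the last term can be absorbed on the left, and then $|p|\gtrsim\alpha_b|z|$. Replacing $z$ by $-z$ if necessary, assume $p>0$. Define
$$h=\frac p{|z|^2},\qquad h_a=\frac p{t_a+\alpha_a^2},\qquad \bar z_a=h_au_a,\qquad \xi=z-\bar z .$$
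Equation (3) gives $|\xi_a|\le|e_a|/t_a$.

**Step 2: Balance.** Call a cluster $c$ a *pivot* if $p\gtrsim\alpha_c|z|$ and $t_a\gtrsim|z|^2$ for all $a\neq c$. Step 1 shows that $b$ is a pivot. We will apply the present step at most twice, so all constants remain absolute.

Fix a pivot $c$. Let $c'=1$ if $c\ne1$, and $c'=2$ otherwise. Let $J$ be the set of remaining clusters, and put
$$y=z_{-c},\quad \bar y=\bar z_{-c},\quad \beta=|u_{-c}|,\quad \beta'=|u_J|,\quad h'=h_{c'} .$$
We claim that
$$hh'\asymp1,\qquad |y|\asymp h'\beta,\qquad |z|\lesssim A. \tag{5}$$

For $a\ge2$ we have $\alpha_a^2\le AB\lesssim|z|^2$, so $h_a\asymp h$ on $J$. Moreover,
$$1\gtrsim\frac{h'}h\asymp\frac{|z|^2}{|z|^2+\alpha_{c'}^2}\gtrsim\min\Big(1,\frac{AB}{\beta^2}\Big)\ge\frac{\beta'}\beta .$$
Thus $|\bar y|^2\asymp h'^2\alpha_{c'}^2+h^2\beta'^2\asymp h'^2\beta^2$.

We also have $\alpha_qB\le2\alpha_c\beta'$. For $c\ge3$ this holds because $\beta'^2\ge B^2/2$. For $c\le2$ it holds because $\beta'=C$ and $\alpha_qB\le\alpha_q(\alpha_2+C)\le2\alpha_2C$. Therefore
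$$|y-\bar y|\lesssim\frac\varepsilon{|z|}\lesssim\frac{h\varepsilon}{\alpha_c}\lesssim\eta h\beta'\lesssim\eta h'\beta ,$$
which proves $|y|\asymp h'\beta$.

Let $H=(yy^T)_\Omega$, $\bar H=(\bar y\bar y^T)_\Omega$, $H_*=(u_{-c}u_{-c}^T)_\Omega$ and $G=\|H_*\|_F$. Lemma 2 gives $G\ge\beta\beta'\ge\varepsilon/\eta$. Each block of $\bar H$ is the corresponding block of $H_*$ times a factor $\gtrsim hh'$. Together with Lemma 2 and the bounds above, this gives
$$\langle H_*,\bar H\rangle\gtrsim hh'G^2,\qquad \|\bar H\|_F\le\sqrt2|\bar y||\bar y_J|\lesssim hh'G,\qquad \|H-\bar H\|_F\lesssim\eta hh'G .$$
By Cauchy–Schwarz and $|\langle E,H\rangle|\le2\varepsilon\|H\|_F$, we conclude that
$$\|H\|_F\asymp hh'G,\qquad y^TM_{-c,-c}\,y\asymp hh'G^2. \tag{6}$$

The balance identity follows directly from (2):
$$\langle\gamma_{-c},y\rangle-\langle\gamma_c,z_c\rangle=\|H\|_F^2-y^TM_{-c,-c}\,y+\rho(|y|^2-|z_c|^2).$$
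Its left side has magnitude at most $\rho|z|^2$, so
$$-2\rho|y|^2\le\|H\|_F^2-y^TM_{-c,-c}\,y\le2\rho|z_c|^2. \tag{7}$$
Since $\rho|y|^2\lesssim\eta^2\alpha_q^2h'^2\beta^2\lesssim\eta^2hh'G^2$, the lower bound in (7) and (6) give $hh'\gtrsim1$. Then $h\gtrsim1$, so $|z|^2\lesssim p\le A|z|$ and $|z|\lesssim A$. Now $\rho|z_c|^2\lesssim\varepsilon^2\le\eta^2G^2$, and the upper bound in (7) gives $hh'\lesssim1$. This proves (5).

**Step 3: All scale factors are of order one.** We first show that cluster 1 is a pivot. This is known if $b=1$. Otherwise apply (5) with $c=b$, where $c'=1$ and $\beta\asymp A$. The relation $hh'\asymp1$ says $p^2\asymp|z|^2(|z|^2+\alpha_1^2)$, so $p\gtrsim\alpha_1|z|$. Also
$$\sqrt{t_b}\ge|y|\asymp A/h=A|z|^2/p\ge|z|,$$
so every $t_a\gtrsim|z|^2$.

Now apply (5) with $c=1$. Here $h'\asymp h$, so $h\asymp1$. It follows that $h_a\asymp1$ for $a\ge2$ and $|z_{-1}|\asymp B$. Since also $|z|\asymp p/|z|\gtrsim\alpha_1$, we get $|z|\asymp A$ and $p\asymp A^2$. Finally $t_1\asymp B^2$, so $h_1\asymp1$.

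**Step 4: The error bound.** We have $|e_1|\le\varepsilon|z_{-1}|+|\gamma|\lesssim\varepsilon B$. Hence $|\xi_1|\lesssim\varepsilon/B$ and $|\xi_{-1}|\lesssim\varepsilon/A$. The mask removes the $(1,1)$ block, so
$$\|zz^T-\bar z\bar z^T\|_\Omega\lesssim B|\xi_1|+A|\xi_{-1}|\lesssim\varepsilon. \tag{8}$$
Let $g_a=\log h_a=O(1)$ and $v_a=g_az_a$. Set $X=(zz^T-uu^T)_\Omega$ and $T=(zv^T+vz^T)_\Omega$. By (8), they are within $O(\varepsilon)$ in Frobenius norm of the matrices $\bar X$ and $\bar T$ with off-diagonal blocks
$$\bar X_{ab}=(h_ah_b-1)u_au_b^T,\qquad \bar T_{ab}=h_ah_b\log(h_ah_b)\,u_au_b^T .$$
Each block of $\bar T$ is a positive multiple, of order one, of the same block of $\bar X$. With $F=\|\bar X\|_F$, this gives $\langle\bar X,\bar T\rangle\asymp F^2$ and $\|\bar T\|_F\asymp F$. On the other hand,
$$\langle X,T\rangle=\langle E,T\rangle+2\langle\gamma,v\rangle-2\rho\langle z,v\rangle\lesssim\varepsilon(F+\varepsilon),$$
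by Lemma 2 and $\rho A^2\le\varepsilon^2$. Thus $F^2\lesssim\varepsilon F+\varepsilon^2$, so $F\lesssim\varepsilon$ and $\|X\|_F\lesssim\varepsilon$.

For the second bound in (a), note that $F^2\asymp\sum_{a\ne b}\alpha_a^2\alpha_b^2(g_a+g_b)^2$. Square the identity $2g_a=(g_a+g_b)+(g_a+g_c)-(g_b+g_c)$, multiply by $\alpha_a^2\alpha_b^2\alpha_c^2$, and sum over distinct triples:
$$\sum_a\alpha_a^2g_a^2\,\|u_{-a}u_{-a}^T\|_\Omega^2\lesssim A^2F^2 .$$
Each masked norm is at least $BC$ by Lemma 2. Hence $|\bar z-u|\lesssim\varepsilon A/(BC)$. Since $|\xi|\lesssim\varepsilon/B$, this proves (a).

**Step 5: Uniqueness.** For $\theta=(l,v)\in\mathbb R\times\mathbb R^d$, put $\zeta=u+v$ and
$$z(\theta)=(e^l\zeta_1,\ e^{-l}\zeta_{-1}),\qquad N(\theta)=B|v_1|+A|v_{-1}|+BC|l| .$$
We restrict $\theta$ to a linear subspace. If $\alpha_1^2\le A^2/3$ (Case I), require $l=0$. Otherwise (Case II), require $v_1\perp u_1$. Let $\Phi(\theta)=(z(\theta)z(\theta)^T)_\Omega$. Its $(1,-1)$ block is $\zeta_1\zeta_{-1}^T$, and its $(-1,-1)$ block is $e^{-2l}(\zeta_{-1}\zeta_{-1}^T)_\Omega$. We need three facts.

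*(i) Up to sign, every second-order critical point equals $z(\theta)$ with $N(\theta)\lesssim\varepsilon$.* In Case I, $C\asymp A$ and this follows from (a). In Case II, define $l$ by $e^l=\langle z_1,u_1\rangle/\alpha_1^2$, which is $1+O(\varepsilon/(BC))$ by (a). This determines $v$, with $v_1\perp u_1$. The $(1,-1)$ block of $X$ has squared norm $\alpha_1^2|v_{-1}|^2+|v_1|^2|\zeta_{-1}|^2\lesssim\varepsilon^2$. So $A|v_{-1}|\lesssim\varepsilon$. Then $|\zeta_{-1}|\ge B/2$, and hence $B|v_1|\lesssim\varepsilon$.

*(ii) $\|d\Phi_0(\theta)\|_F\asymp N(\theta)$.* The upper bound follows from the block formulas and Lemma 2. In Case I, the lower bound follows from
$$\tfrac12\|uv^T+vu^T\|_\Omega^2=\sum_a(A^2-\alpha_a^2)|v_a|^2+\langle u,v\rangle^2-\sum_a\langle u_a,v_a\rangle^2\ge\tfrac13A^2|v|^2 .$$
In Case II, the $(1,-1)$ block has squared norm $B^2|v_1|^2+\alpha_1^2|v_{-1}|^2$. The $(-1,-1)$ block has norm at least $2BC|l|-2B|v_{-1}|$. Together these control $N(\theta)$.

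*(iii) If $N(\theta)\le BC$, then $\|d^2\Phi_\theta(\theta',\theta'')\|_F\lesssim N(\theta')N(\theta'')/(BC)$.* In this region $|l|\le1$ and $|v_{-1}|\le C$. So $|\zeta_{-1}|\lesssim B$, and $\|\zeta_{-1}\zeta_{-1}^T\|_\Omega\lesssim BC$ by Lemma 2. The second derivative is therefore at most a constant times
$$|v_1'||v_{-1}''|+|v_1''||v_{-1}'|+|v_{-1}'||v_{-1}''|+B|l'||v_{-1}''|+B|l''||v_{-1}'|+BC|l'||l''|,$$
and each term obeys the stated bound.

Suppose two distinct points as in (i) exist, and join their coordinates by a segment with direction $\theta'$. Along it, $N(\theta)\lesssim\varepsilon\le\eta BC$, and the second derivative of $f_\rho(z(\theta))$ is
$$\tfrac12\|d\Phi_\theta(\theta')\|_F^2+\tfrac12\big\langle\Phi(\theta)-\Phi(0)-E,\ d^2\Phi_\theta(\theta',\theta')\big\rangle+\tfrac\rho2\big(|z(\theta)|^2\big)'' .$$
By (ii) and (iii), the first term is $\gtrsim N(\theta')^2$, and $\|\Phi(\theta)-\Phi(0)\|_F\lesssim\varepsilon$. The second derivative of $zz^T$ along a curve has rank at most three, so by Lemma 2 and (iii) the middle term is $O(\eta)N(\theta')^2$. The last term is $O(\rho)(A^2l'^2+|v'|^2)=O(\eta^2)N(\theta')^2$. Thus the objective is strictly convex along the segment, and its derivative cannot vanish at both ends.

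**Final steps.** There is at most one second-order critical point up to sign, and it is nonzero. It remains to show that a global minimizer exists. For $\rho>0$ this follows from coercivity. For $\rho=0$, halve $\eta$, so that (a) applies to $f_{\rho'}$ for all small $\rho'>0$. The minimizers of $f_{\rho'}$ are then bounded, and any limit point as $\rho'\to0$ minimizes $f_0$. ∎

### B.3 Proof of Theorem 3 & Proposition 1

**Lemma 3.** *For a cluster mask and a cluster $c$, suppose $M_{c,-c}=ax^T$ with $a\ne0$, and write $M'=M_{-c,-c}$. If $x^TM'x<0$ and $\inf4f_0<\|M'\|_F^2$, then $f_0$ has a trap.*

*Proof.* With $w=z_c$ and $y=z_{-c}$,
$$4f_0=\|M'\|_F^2+2\|wy^T-ax^T\|_F^2-2y^TM'y+\|yy^T\|_\Omega^2 .$$
If $\|wy^T-ax^T\|_F\le s$, then a multiple of $y$ lies within $s/|a|$ of $x$. Fix $s>0$ so small that this forces $y^TM'y<0$. The set $\{4f_0<\|M'\|_F^2+2s^2\}$ then contains no point with $\|wy^T-ax^T\|_F=s$. It does contain $(ta,x/t)$ for large $t$. On the component of that point, $\|wy^T-ax^T\|_F<s$, and so $4f_0>\|M'\|_F^2$. ∎

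**Theorem 3.** Take $c=q$, $a=u_q$ and $x=(u_1,-\delta u_2,0,\dots,0)$, and leave $M'$ noiseless. Then $x^TM'x=-2\delta\alpha_1^2\alpha_2^2<0$. For small $\delta>0$,
$$\|E\|^2=\alpha_q^2|x-u_{-q}|^2=\alpha_q^2\big(B^2-\alpha_q^2+(2\delta+\delta^2)\alpha_2^2\big)<\alpha_q^2B^2 .$$
Let $\beta=|u_{-q}|$, and evaluate at $y=u_{-q}$, $w=(\alpha_1^2/\beta^2)u_q$. As $\delta\to0$,
$$4f_0\to\frac{2\alpha_q^2}{\beta^2}\,\alpha_1^2(\beta^2-\alpha_1^2)\le\alpha_1^2(\beta^2-\alpha_1^2)\le\tfrac12\|M'\|_F^2 .$$
So Lemma 3 applies for small $\delta$. ∎

**Proposition 1.** Use $\pm1$ statistics, which only rescales $M$, and let $c$ be the coin. The other sources have covariance $\Sigma'=(1-\mu^2)I+\mu^2\mathbf 1\mathbf 1^T$. In probability, $M'$ tends to a positive multiple of $\mathbf 1\mathbf 1^T-I$, and $\inf f_0\to0$.

Let $x^T=M_{c,-c}$. By block inversion and the central limit theorem, $\sqrt n\,x$ converges in law to $g\sim\mathcal N(0,\Sigma'^{-1})$. Splitting $g$ along $\mathbf 1$ and its orthogonal complement gives
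$$g^T(\mathbf 1\mathbf 1^T-I)g\ \overset{d}{=}\ \frac{(m-1)\chi_1^2}{1-\mu^2+m\mu^2}-\frac{\chi_{m-1}^2}{1-\mu^2},$$
with independent chi-squared variables. This is negative with the stated probability, and Lemma 3 finishes the proof. ∎

### B.4 Proof of Corollary 1

**Concentration.** We use the matrix Bernstein inequality [16]. If i.i.d. centered symmetric $d\times d$ matrices satisfy $\|X\|\le K$ and $\|\mathbb EX^2\|\le K$, their average has norm $\lesssim\sqrt s+s$ with probability at least $1-\delta/2$, where $s=K\log(2d/\delta)/n$.

The centered and whitened statistics $\phi$ satisfy $|\phi|^2\le d/\sigma$, so this applies to $\phi\phi^T-I$ with $K=d/\sigma$. By Hoeffding's inequality for each indicator, the sample mean of $\phi$ has squared norm $\lesssim\tau^2$ with probability at least $1-\delta/2$. Hence $\|\Sigma_O^{-1/2}\hat\Sigma_O\Sigma_O^{-1/2}-I\|\lesssim\tau$, and $\|\hat\Sigma_O^{-1}-\Sigma_O^{-1}\|\lesssim\tau/\sigma$. Deleting the diagonal blocks at most doubles the operator norm, so $\varepsilon\lesssim\tau/\sigma$.

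**Convergence.** Since $f_\rho$ is coercive, Section A.2 and Theorem 2(b) give the claim about the flow.

The step count is a standard descent argument. Points with $f_\rho\le f_\rho(z_0)$ have norm at most $R=\sqrt{2f_\rho(z_0)/\rho}$. On the ball of radius $R+1$, the first three derivatives of $f_\rho$ are bounded by some $\ell\ge\max(1,\rho)$ that is polynomial in $1/\rho$, $\|M\|_F$ and $|z_0|$.

If $|\nabla f_\rho|>\rho^{3/2}$, the step $-\nabla f_\rho/\ell$ decreases $f_\rho$ by at least $\rho^3/(2\ell)$. If the Hessian has an eigenvalue below $-\rho$, a step of length $\rho/\ell$ along a suitably signed eigenvector decreases it by at least $\rho^3/(3\ell^2)$. Within $3\ell^2f_\rho(z_0)/\rho^3$ steps, we reach a point where neither case occurs. ∎

### B.5 Proof of Theorem 4

Write $X=ZZ^T$ and $\Delta_U(Z)=\|ZZ^T-UU^T\|_\Omega$.

**Identifiability.** Call $U$ generic if all its $k\times k$ minors are nonzero. For any cluster, there are $k$-element index sets $P,Q$ outside it such that no cluster meets both. As in [12], for $i,j$ in the given cluster, any matrix of rank at most $k$ with $X_{PQ}$ invertible satisfies $X_{ij}=X_{iQ}X_{PQ}^{-1}X_{Pj}$. The right side involves only observed entries. So for generic $U$ the completion is unique, and $\Delta_U(Z)\to0$ implies $ZZ^T\to UU^T$.

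**A sign barrier suffices.** Suppose we find $U^\circ$, $Z^\circ$, a level $s>\Delta_{U^\circ}(Z^\circ)$, and a function $\chi$ of $ZZ^T$ with two properties. It is continuous and nonzero on $\{\Delta_{U^\circ}<s\}$, and it has opposite signs at $U^\circ$ and $Z^\circ$.

Fix $s'$ strictly between $\Delta_{U^\circ}(Z^\circ)$ and $s$. For generic $U$ near $U^\circ$, the set $\{\Delta_U<s'\}$ contains $Z^\circ$ and lies in $\{\Delta_{U^\circ}<s\}$. On the component of $Z^\circ$, the sign of $\chi$ is opposite to that of $\chi(U)$. Hence $\Delta_U$ is bounded away from zero there, and the component is a trap. Section A.3 realizes a multiple of $U$ by a label model.

In both constructions below, $S$ and $S'$ are further index sets of size $k-2$. Rows displayed in $\mathbb R^2$ are padded with zeros, and unspecified rows are zero.

**Four or more clusters.** Choose indices $1,2,3,4$ in distinct clusters. If $q\ge2k+1$, take the elements of $S$ and $S'$ from further distinct clusters. Otherwise take $S$ in the cluster of 1 and $S'$ in the cluster of 3. In both $U^\circ$ and $Z^\circ$, give each of $S$ and $S'$ the rows $e_3,\dots,e_k$. Let the first four rows be
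$$U^\circ:\ (3,0),(5,2),(5,4),(5,-2),\qquad Z^\circ:\ (5,0),(3,6),(3,4),(3,2).$$
Both lists have pairwise inner products $15,15,15,33,21,17$, so $\Delta_{U^\circ}(Z^\circ)=0$.

The products $\det Z_{12S}\det Z_{34S'}$ and $\det Z_{14S}\det Z_{23S'}$ are fully observed minors of $X$. At $U^\circ$ they equal $-180$ and $-60$, so they are nonzero when $\Delta_{U^\circ}$ is small. Hence so is the minor $\chi=\det Z_{12S}\det Z_{14S}$. It equals $-36$ at $U^\circ$ and $300$ at $Z^\circ$.

**Three clusters.** Place $\{1,2\}\cup S$ in the first cluster, $\{3,4\}\cup S'$ in the second, and index 5 in the third. For small $\delta>0$, give each of $S$ and $S'$ the rows $\delta^{-2}e_3,\dots,\delta^{-2}e_k$. Let the first five rows of $U^\circ$ be
$$(1,\delta),\quad(\delta^{-1},\delta^{-2}),\quad(1,-\delta),\quad(-\delta^{-1},\delta^{-2}),\quad(\delta,0).$$
Their observed inner products are
$$X_{13}=1-\delta^2,\quad X_{24}=\delta^{-4}-\delta^{-2},\quad X_{14}=X_{23}=0,\quad X_{15}=X_{35}=\delta,\quad X_{25}=1,\quad X_{45}=-1 .$$
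Obtain $Z^\circ$ by negating rows 1 and 3. Then $\Delta_{U^\circ}(Z^\circ)=4\delta$, and we take $s=5\delta$.

Let $P=\{2\}\cup S$ and $Q=\{4\}\cup S'$. On $\{\Delta_{U^\circ}<s\}$ we have $X_{PQ}=\delta^{-4}(I+O(\delta^2))$. The Schur complement $\tilde X_{ij}=X_{ij}-X_{iQ}X_{PQ}^{-1}X_{Pj}$ has rank at most one, so
$$\tilde X_{15}\tilde X_{53}=\tilde X_{13}\tilde X_{55}.$$
Here $\tilde X_{13}=1+O(\delta)>0$. Since $X_{55}\ge0$, we also have
$$\tilde X_{55}\ge-X_{5Q}X_{PQ}^{-1}X_{P5}=\delta^4(1+O(\delta))>0 .$$
Thus $\chi=\tilde X_{15}$ does not vanish on this set. It equals $\delta$ at $U^\circ$ and $-\delta$ at $Z^\circ$, which gives the required barrier. ∎
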